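# Sharp bounds for the acceleration of global search by dual and multiple Lipschitz constant estimates

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers global optimization algorithms that reduce an $N$-dimensional problem to an interval by a space-filling curve, treat the constraints by the index scheme, and select subintervals using estimates of the Lipschitz constant. Strongin, Barkalov and Bevzuk accelerated such an algorithm by adding an underestimate to the usual overestimate. We determine how much can be gained in this way. The cost is the number of trials made until one falls within $\varepsilon$ of the solution. On a class of problems modelled on a nondegenerate, strictly feasible minimum, the optimal worst-case cost with $k$ estimates has order $\varepsilon^{-N/(2k)}$. It is attained by a valid overestimate together with underestimates adjusted to $\varepsilon$. Thus a second estimate can reduce the cost to its square root, and no further. The original dual algorithm with fixed parameters does not improve on the order for one estimate. The sharp exponent is also found for every growth order $p>1$ and every dimension $d<N$ of the near-optimal set. For bisection along a Hilbert curve with $N\ge2$, the lower bound holds for individual nondegenerate problems at most positions of the solution. In that setting we also construct problems with an active constraint on which no number of estimates improves the order.

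## 1 Introduction

We consider the minimization of a "black-box" Lipschitz function under non-convex Lipschitz constraints. An algorithm for such problems decides where to make the next trial by means of an estimate of the Lipschitz constant. A large estimate secures global convergence. Near a smooth interior minimum, however, the slope tends to zero, so any fixed estimate eventually becomes far too large and many trials are wasted.

The algorithms may be grouped by the number of estimates they use:

- one estimate, as in the Piyavskii–Shubert method and the index algorithm (IA) of Strongin and Sergeyev [17];
- two estimates, as in the index algorithm with dual estimates (IA-DL) of Strongin, Barkalov and Bevzuk [15,16];
- an unrestricted set of estimates, as in DIRECT [8] and its counterpart for space-filling curves [11].

For IA-DL, the paper [16] gives a convergence theorem and experiments in which the average number of trials decreases by factors of up to about two. It gives no bound on the number of trials. This raises the question of how much a second estimate, or a $k$-th one, can be worth.

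Earlier complexity results describe the two extremes. Trial counts for one constant are given in [3,6,12]. The methods SOO and SequOOL [2,12] are not tied to any fixed set of constants and adapt to the local smoothness up to logarithmic factors. The lower bounds of [1,18] concern the cost of *certifying* a solution. Lower bounds for *finding* one, such as that of [7], apply to all algorithms and therefore do not depend on the number of estimates. To our knowledge, the intermediate rates have not been determined.

We count the trials until one falls within $\varepsilon$ of the solution, as in the experiments of [16]. Suppose that the solution is strictly feasible, the objective grows at most as the $p$-th power of the distance from it, and the near-optimal set has dimension at most $d$ (see Section 2). We prove that the optimal worst-case order with $k$ estimates is $\varepsilon^{-e_k}$, where

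$$e_1=N-\frac{N-d}{p},\qquad q=1-\frac d{e_1},\qquad e_k=\frac{e_1}{1+q+\dots+q^{k-1}}. \tag{1}$$

These exponents decrease from the known value $e_1$ for one constant to the value $d$ achieved in [2,12]. For a nondegenerate minimum, $p=2$ and $d=0$, so $e_k=N/(2k)$.

The main result is the lower bound. It holds for any measure-preserving curve with Hölder exponent $1/N$, any deterministic rule for switching between the estimates, and any rule that keeps a new trial a fixed fraction away from the ends of its interval.

Three ingredients have precedents. Running several smoothness parameters side by side appears in [5] and is discussed in [2]. Scales are balanced as in (1) in batched bandit problems [13]. Nested bumps are used for lower bounds in [9].

Section 2 defines the algorithms and the problems. Section 3 gives an algorithm attaining (1), and Section 4 proves the lower bound. Section 5 treats individual problems and active constraints for the Hilbert curve. Section 6 contains the conclusions.

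## 2 Index Scheme and Algorithms with k Estimates

We consider the problem

$$\varphi^*=\varphi(y^*)=\min\{\varphi(y):y\in D,\ g_\nu(y)\le0,\ 1\le\nu\le m\},\qquad D=[0,1]^N,$$

and write $g_{m+1}=\varphi$. A function $g_\nu$ need be defined only where the preceding constraints hold. The dimension is reduced by a curve $y(x)$ mapping $[0,1]$ onto $D$ such that

$$\|y(x')-y(x'')\|\le H|x'-x''|^{1/N},\qquad |y^{-1}(E)|=\operatorname{vol}E\quad\text{for Borel }E\subset D. \tag{2}$$

The norm is Euclidean. The Hilbert curve satisfies (2) with $H=2\sqrt{N+3}$ [14,17].

A *trial* at $x$ returns the *index* $\nu$ and the value $g_\nu(y(x))$. The index is the number of the first violated constraint, or $m+1$ at a feasible point. The points $0$ and $1$ are not tried and have index $0$. The trial points divide $[0,1]$ into *current intervals*. For such an interval $J$:

- its *size* is $\Delta(J)=|J|^{1/N}$;
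- its index $\nu(J)$ is the larger of the indices of its ends;
- $z(J)$ is the least value at an end having that index.

If $\nu$ is the largest index met so far, let $z_\nu^*$ be the least value found with this index. For smaller $\nu$ put $z_\nu^*=-\sigma_\nu$, where $\sigma_\nu\ge0$ are the *reserves*. The *gap* of $J$ is

$$w(J)=z(J)-z^*_{\nu(J)}.$$

All gaps are nonnegative, and at least one is zero.

Fix $\beta\in(0,1/2]$ and $\kappa\ge1$. An *algorithm* is a deterministic rule that uses the preceding results to select a current interval and place a trial in it. Each of the two resulting parts must have at least the fraction $\beta$ of the length of the interval. The first trial divides $[0,1]$ under the same restriction. The rule may depend on $\varepsilon$.

**Definition.** An iteration selecting $J$ *uses the estimate* $l>0$ if

- **(E1)** $w(J)\le\kappa l\Delta(J)$;
- **(E2)** every current interval $J'$ of the same index with $w(J')\le l\Delta(J')$ satisfies $\Delta(J')\le\kappa\Delta(J)$.

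A run *has $k$ estimates* if there are $k$ numbers such that every iteration selecting an interval of index $m+1$ with a positive gap uses one of them. An algorithm has $k$ estimates if its run on every Lipschitz problem does.

Here $l$ plays the role of the Hölder constant of the reduced function, and it excludes the intervals with $w>l\Delta$. Up to the factor $\kappa$, the conditions say that a largest non-excluded interval is selected. The $k$ numbers may depend on $\varepsilon$ and on the problem. Subdivisions next to the best point, as in the local improvement technique [10], are unrestricted.

**Statement.** Every iteration of IA-DL with parameters $r_\nu^{glob}\ge r_\nu^{loc}>1$ that selects an interval of index $\nu$ uses the estimate

$$l=\gamma_\nu r_\nu^{glob}\mu_\nu/8,\qquad \gamma_\nu=(1-1/r_\nu^{glob})^2,$$

with $\kappa=4\max_\nu(1-1/r_\nu^{loc})^{-2}$. Here $\mu_\nu$ is the largest observed Hölder quotient for the index $\nu$, replaced by $1$ while there is no positive quotient. Equal parameters give IA.

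**Proof.** The characteristics (14)–(16) of [16] with parameter $r$ can be written as

$$\alpha\Delta-\frac{4w}{r\mu_\nu}.$$

Here $\alpha=2$ if the ends have different indices. Otherwise $\alpha=(1-|z'-z''|/(r\mu_\nu\Delta))^2$, where $z',z''$ are the values at the ends. Since $|z'-z''|\le\mu_\nu\Delta$, we have $(1-1/r)^2\le\alpha\le2$, and the characteristic is nondecreasing in $r$. In particular, $R_{loc}\le R_{glob}$.

IA-DL maximizes $R=\max\{R_{glob},\rho R_{loc}\}$, where $1\le\rho\le\kappa\gamma_\nu/4$. An interval with zero gap has $R>0$. Hence the selected interval $J$ has $R_{glob}(J)>0$, so $w(J)\le4l\Delta(J)/\gamma_\nu$. This gives (E1). If $J'$ is as in (E2), then

$$\gamma_\nu\Delta(J')/2\le R(J')\le R(J)\le\kappa\gamma_\nu\Delta(J)/2.$$

The statement is proved.

IA-DL places its trial within $|J|/(2r_\nu^{loc})$ of the midpoint, so it also satisfies the restriction involving $\beta$. Its second estimate affects only the constants $\kappa$ and $\beta$.

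We now specify the problems. For $p>1$, $0\le d<N$ and $A\ge1$, the class $\mathcal P(p,d,A)$ is defined by the following conditions.

1. Each $g_\nu$, $1\le\nu\le m+1$, has an $A$-Lipschitz extension to $D$.
2. The solution $y^*$ is unique, and $g_\nu(y^*)\le-1/A$ for $\nu\le m$.
3. $\varphi(y)-\varphi^*\le A\|y-y^*\|^p$ at all feasible points.
4. For $0<h\le1$, the feasible points with $\varphi(y)-\varphi^*\le h^p$ can be covered by at most $Ah^{-d}$ balls of radius $h$.

Conditions 3 and 4 are a form of the local smoothness and near-optimality assumptions of [12]. By conditions 1 and 2, all points of $D$ within $1/A^2$ of $y^*$ are feasible. A Lipschitz problem belongs to some $\mathcal P(2,0,A)$ if its solution is unique, interior and strictly feasible, and $\varphi$ is $C^2$ near $y^*$ with a positive definite Hessian.

Let $T(\varepsilon)$ be the number of the first trial with $\|y(x)-y^*\|\le\varepsilon$, where $0<\varepsilon<1$. Put $\lambda=(N-d)/p$, so that $e_1=N-\lambda$ and $qe_1=(p-1)\lambda$. Define

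$$s_0=0,\qquad s_j=1+qs_{j-1},\qquad \delta_j=\varepsilon^{s_j/s_k}\quad(0\le j\le k).$$

Then $1=\delta_0>\dots>\delta_k=\varepsilon$, $e_k>d$, and

$$\delta_{j-1}^{(p-1)\lambda}\,\delta_j^{-e_1}=\varepsilon^{-e_k},\qquad1\le j\le k. \tag{3}$$

The letters $c,C$ denote positive constants depending only on the fixed parameters, never on $\varepsilon$ or the particular problem. The sign $\asymp$ denotes equality up to such constants.

**Lemma 1.** Among all intervals created in a run, at most $C(1+\tau/\delta)^N$ have size in $[\delta,2\delta]$ and an image meeting a given ball of radius $\tau$. Here $C$ depends only on $N,H,\beta$.

**Proof.** The images lie in a ball of radius $\tau+2H\delta$. By (2), the union of the intervals has length at most the volume of that ball. Each interval has length at least $\delta^N$. A subdivision multiplies lengths by at most $1-\beta$, so any point is interior to a bounded number of these intervals. The lemma is proved.

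## 3 Index Algorithm with Alternating Estimates

The following algorithm will be called IA-$k$L. Its parameters are the reserves and an upper estimate $\Lambda$. Put

$$l_j=\Lambda\delta_{j-1}^{p-1},\qquad1\le j\le k.$$

The first trial is made at $x=1/2$. Each further iteration consists of three steps.

**Step 1.** Take the next $j$ in the cyclic order $1,2,\dots,k,1,2,\dots$

**Step 2.** For every current interval compute $R_j(J)=\Delta(J)-w(J)/l_j$.

**Step 3.** Make the trial at the midpoint of an interval with the largest $R_j$.

The largest characteristic is positive, so the selected interval satisfies $w(J)\le l_j\Delta(J)$. An interval with $w(J')\le l_j\Delta(J')/2$ satisfies $\Delta(J')/2\le R_j(J')\le\Delta(J)$. Thus IA-$k$L has the $k$ estimates $l_j/2$, with $\kappa=2$ and $\beta=1/2$.

**Theorem 1.** Let $\Lambda\ge2AH$ and $0<\sigma_\nu\le1/A$. On every problem in $\mathcal P(p,d,A)$, IA-$k$L satisfies

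$$T(\varepsilon)\le Ck^2\big(\varepsilon^{-e_k}+\ln(1/\varepsilon)\big),$$

where $C$ does not depend on $k$.

**Proof.** Fix a preimage $x^*$ of $y^*$ and follow a nested sequence of current intervals $I$ containing it. Put $a=1/(A^2H)$. If $\Delta(I)\le a$, then $y(I)$ is feasible. If $\Delta(I)\le a\varepsilon$, an end of $I$ is a trial within $\varepsilon$ of $y^*$. We divide the run into phase $0$, where $\Delta(I)>a$, and phases $j=1,\dots,k$, where $a\delta_j<\Delta(I)\le a\delta_{j-1}$.

We always have $g_\nu(y^*)\le z_\nu^*$. Hence $w(I)\le AH\Delta(I)$ and $R_1(I)\ge\Delta(I)/2$. In phase $0$, every interval selected with $l_1$ therefore has size greater than $a/2$. The number of such dyadic intervals is bounded, so this phase lasts at most $Ck$ iterations.

In phase $j\ge1$, condition 3 gives

$$z(I)-\varphi^*\le A(H\Delta(I))^p\le l_j\Delta(I)/2.$$

Thus $R_j(I)\ge\Delta(I)/2$. An interval $J$ selected with $l_j$ in this phase has size $\Delta\ge\Delta(I)/2>a\delta_j/2$.

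If $J$ has index $\nu\le m$, then $\sigma_\nu\le w(J)\le\Lambda\Delta$, which leaves a bounded number of possibilities. If it has index $m+1$, then $z^*_{m+1}\le z(I)$ yields

$$z(J)-\varphi^*\le w(J)+z(I)-\varphi^*\le2l_j\Delta.$$

Put $h=\min\{1,\max\{\Delta,(2l_j\Delta)^{1/p}\}\}$. An end of $J$ is mapped into one of $Ch^{-d}$ fixed balls of radius $h$. This follows from condition 4 when $h<1$ and is trivial when $h=1$. By Lemma 1, the number of such intervals of size $\Delta$ is at most

$$Ch^{N-d}\Delta^{-N}\le C\big(\Delta^{-d}+l_j^\lambda\Delta^{-e_1}\big).$$

Sum over the sizes $\Delta=2^{-i/N}>a\delta_j/2$. By (3), the second terms give at most $C\varepsilon^{-e_k}$. The first terms give at most $C\varepsilon^{-d}\le C\varepsilon^{-e_k}$ if $d>0$, and at most $C(1+\ln(1/\varepsilon))$ if $d=0$.

Every $k$-th iteration uses $l_j$, and there are $k$ such phases. The theorem is proved.

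**Note 1.** For $p=2$, $d=0$ and $k=2$, the rule is to alternate between $\Lambda$ and $\Lambda\sqrt\varepsilon$. It needs $O(\varepsilon^{-N/4})$ trials.

**Note 2.** Global convergence does not require conditions 2–4. Assume condition 1, $\Lambda\ge2AH$ and positive reserves. Let $\bar y$ be any point with $g_\nu(\bar y)\le-\sigma_\nu$ for $\nu\le m$. Then every limit point of the trials is feasible and has objective value at most $\varphi(\bar y)$.

Indeed, the selected intervals are distinct dyadic intervals, so their sizes tend to zero. If no feasible value below $\varphi(\bar y)$ is ever found, the interval $I$ containing a preimage of $\bar y$ satisfies $R_1(I)\ge\Delta(I)/2$ and must shrink to a point. In either case, $\lim z^*_{m+1}\le\varphi(\bar y)$. The selected intervals have $w\le\Lambda\Delta\to0$. They therefore eventually have index $m+1$, and $z(J)-z^*_{m+1}\to0$, which gives the claim.

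## 4 Lower Bound for the Number of Trials

The proof shows that, at each of the $k+1$ scales $\delta_j$, an algorithm must use an estimate of order at least $\delta_j^{p-1}$. One estimate then has to serve two scales and is too large for the finer one. We first compute the cost of this excess. Put

$$\tau_j=(\delta_{j-1}^{p-1}\delta_j)^{1/p},\qquad \delta_j\le\tau_j\le1.$$

**Lemma 2.** Let $1\le j\le k$, $b\ge1$ and $v\in D$. Suppose that an iteration selects $J$ and uses $l$, where

$$\Delta(J)\le b\delta_j,\qquad \operatorname{dist}(v,y(J))\le b\delta_j,\qquad l\ge\delta_{j-1}^{p-1}/b.$$

Let $B$ be the ball of radius $b(H+1)\tau_j$ about $v$. Suppose that all $y\in B\cap D$ are feasible and satisfy $\varphi(y)-z^*_{m+1}\le b\|y-v\|^p$. Then at least $c\tau_j^d\varepsilon^{-e_k}$ earlier trials lie in $B$, where $c$ may depend on $b$.

**Proof.** In the chain of subdivisions leading from $[0,1]$ to $J$, let $I$ be the first interval of size at most $b\tau_j$. Then $|I|\ge\beta\tau_j^N$ and $y(I)\subset B$. Every current interval $J'\subset I$ has index $m+1$ and

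$$w(J')\le C\tau_j^p\le C'l\delta_j.$$

Either $\Delta(J')\le C'\delta_j$, or (E2) applies and gives $\Delta(J')\le\kappa b\delta_j$. Hence $I$ consists of at least $c(\tau_j/\delta_j)^N$ current intervals. Each has a trial at one of its ends, and each trial is an end of only two current intervals. By (3), $(\tau_j/\delta_j)^N=\tau_j^d\varepsilon^{-e_k}$. The lemma is proved.

**Theorem 2.** There is $A=A(N,H,\beta,p,d)$ with the following property. For every $k$ and $\kappa$ there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every algorithm with $k$ estimates satisfies

$$T(\varepsilon)\ge c\,\varepsilon^{-e_k}$$

on some problem in $\mathcal P(p,d,A)$. For $p=2$, the objective can be taken infinitely differentiable with Hessian norm at most $A$.

**Proof.** We take all constraints identically equal to $-1$ and construct a random objective.

*1. Construction.* Let $M\ge4$ be a power of two, to be fixed in terms of $N,H,\beta,d$. Put $h_i=M^{-i}$, and let $n$ be the largest integer with $h_{n+1}>\varepsilon$.

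A *pit* of level $i$ is an open axis-parallel cube of side $h_i$. Its *floor* is the concentric closed cube of side $h_i/2$. The floor is divided into $S=(M/2)^N$ *slots*, which are open cubes of side $h_{i+1}$.

Let $y^1$ be the image of the first trial. At each level $1\le i\le n$, place a *decoy* pit centered at $y^1$; it may extend outside $D$. Place one *true* pit of level $1$ in $D$, at distance at least $1/4$ from $y^1$ in the maximum norm. Put

$$u_i=2^{\lfloor d(i-1)\log_2M\rfloor}\asymp h_i^{-d}.$$

In each true pit of level $i<n$, independently choose a uniformly random set of $u_{i+1}/u_i\le2M^d$ slots. These are its *children*, the true pits of level $i+1$. There are $u_i$ true pits of level $i$. Those of level $n$ are called *leaves*.

Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/4,1/4]^N$ and to $0$ outside $(-1/2,1/2)^N$. With $v_P$ denoting the center of $P$, put

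$$F(y)=h_1^p-\sum_{i=1}^n(h_i^p-h_{i+1}^p)\sum_{P\text{ of level }i}\chi\Big(\frac{y-v_P}{h_i}\Big),$$

where the decoys are included. For $1\le i\le n$,

$$F\le h_i^p\ \text{ in the pits of level }i,\qquad F\ge h_i^p\ \text{ outside them}. \tag{4}$$

The minimum $h_{n+1}^p$ of $F$ is attained on the floors of level $n$, in particular at $y^1$. For a leaf $P$ with center $v$, define

$$\varphi_P(y)=F(y)-h_{n+1}^p\,\chi(2\xi)\big(1-N^{-p/2}\|\xi\|^p\big),\qquad \xi=(y-v)/h_n.$$

*2. Membership in the class.* On the floor of $P$,

$$\big(\|y-v\|/(M\sqrt N)\big)^p\le\varphi_P(y)\le(8\|y-v\|/M)^p.$$

Off this floor, $\varphi_P=F\ge h_{n+1}^p$. Thus $v$ is the unique minimizer and the minimum is zero.

For $y$ off the floor of $P$, let $i$ be the largest level at which $y$ and $v$ lie in the same pit, with $i=0$ if there is none. Then $F(y)\le h_i^p$ and $\|y-v\|\ge h_{i+1}/4$. This proves condition 3, and also

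$$F(y)-\min F\le(4M\|y-v\|)^p\qquad(y\in D). \tag{5}$$

If $h_{i+1}\le h<h_i$ with $1\le i\le n$, then by (4) the set $\{\varphi_P\le h^p\}$ lies in the $u_i+1$ pits of level $i$. If $h<h_{n+1}$, it lies in a ball of radius $M\sqrt N h$. The case $h\ge h_1$ is trivial. This proves condition 4.

At each point, at most one summand of $\varphi_P$ has a nonzero gradient, and a summand of level $i$ has gradient $O(h_i^{p-1})$. This proves condition 1. For $p=2$, the same argument bounds the Hessian. Hence all $\varphi_P$ belong to $\mathcal P(p,d,A)$, with $A$ depending only on $M,N,p,d$.

Run the algorithm on $F$ for $T$ trials. Throughout this run, $z^*_{m+1}=h_{n+1}^p$. If a leaf $P$ receives no trial, the run on $\varphi_P$ is the same and no trial comes within $h_n/2>\varepsilon$ of its solution. It therefore suffices to find an unvisited leaf.

*3. Iterations that require a large estimate.* Let $P$ be a true pit of level $i<n$. Call an iteration a *witness* for $P$ if:

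- its trial falls in $P$;
- the selected interval has size at most $h_i$;
- neither end of this interval is mapped into a pit of level $i+1$.

By (4), the gap of such an interval is at least $h_{i+1}^p-h_{n+1}^p\ge h_{i+1}^p/2$. A witness therefore uses one of the $k$ estimates, and by (E1) this estimate satisfies

$$l\ge h_i^{p-1}/(2\kappa M^p). \tag{6}$$

We claim that the other iterations place trials in at most $W=\lceil C_1M^d\ln M\rceil$ slots of $P$. The constant $C_1$ and the constants in the next two paragraphs depend only on $N,H,\beta$.

First consider the trials made in intervals of size greater than $h_i$. These points $x$ are at distance at least $\beta h_i^N$ from each other and from $0$ and $1$. If $y(x)\in P$, the interval $[x,x+\beta h_i^N]$ is mapped into the $Hh_i$-neighborhood of $P$. By (2), there are at most $C$ such trials in $P$.

Any remaining non-witness trial in $P$ comes from an interval with an end mapped into a pit $P'$ of level $i+1$ within distance $Hh_i$ of $P$. Pits of one level are disjoint, so there are at most $CM^d$ such pits $P'$. For each of them, Lemma 1 allows at most $C\ln M$ intervals with sizes between $h_{i+1}$ and $h_i$. Smaller intervals give trials within $Hh_{i+1}$ of $P'$, and hence in at most $C$ slots. The claim follows.

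Since $d<N$, we can now fix $M$ so that $\max\{W,2M^d\}\le S/4$.

*4. Probability of avoiding witnesses.* Call a child *early* if it is among the first $W$ slots of its parent to receive a trial. If a child is visited and is not early, its parent has a witness.

Choose a leaf uniformly at random, and let $P_1\supset\dots\supset P_n$ be the true pits containing it. Condition on $P_1,\dots,P_i$ and on all pits not contained in $P_i$. This determines the run up to the location of the first trial in $P_i$. In particular, it determines which of $P_2,\dots,P_i$ are early.

Under this conditioning, the contents of the slots of $P_i$, including the mark identifying $P_{i+1}$, have a distribution invariant under permutations of the slots. The result of a trial depends on the contents of at most the one slot in which it falls. The slots are thus sampled without replacement from an exchangeable family. For each $t$, the $t$-th visited slot is $P_{i+1}$ with probability at most $1/S$. Hence $P_{i+1}$ is early with conditional probability at most $W/S\le1/4$.

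For each $j=0,\dots,k$, fix a *window* of $k+1$ consecutive levels $i\in[2,n-1]$ with $h_i\asymp\delta_j$. This is possible for small $\varepsilon$. By successive conditioning, the probability that $P_{i+1}$ is early for all $i$ in a given window is at most $4^{-(k+1)}$.

Call a leaf *expensive* if every window has a level at which the pit containing the leaf has a witness. We have shown that

$$\Pr(P_n\text{ is visited and is not expensive})\le(k+1)4^{-(k+1)}\le1/8. \tag{7}$$

*5. Number of expensive leaves.* Consider an expensive leaf with center $v$, and choose one witness from each window. Two of them, from windows $j'<j$, use the same estimate $l$. By (6),

$$l\ge c\delta_{j'}^{p-1}\ge c\delta_{j-1}^{p-1}. \tag{8}$$

By (5) and (8), Lemma 2 applies to the witness from window $j$. At least $c\tau_j^d\varepsilon^{-e_k}$ trials therefore lie within $C\tau_j$ of $v$.

Choose a level $i$ with $h_i\asymp\tau_j$. A ball of radius $C\tau_j$ meets a bounded number of true pits of this level, and each contains the fraction $1/u_i$ of the leaves. So one trial is within $C\tau_j$ of at most a fraction $C\tau_j^d$ of the leaf centers. Counting pairs of trials and leaves for each $j$, we find that the fraction of expensive leaves is at most $CT\varepsilon^{e_k}$ in every realization.

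Take $T=\lfloor c\varepsilon^{-e_k}\rfloor$ with $c$ so small that this fraction is at most $1/8$. By (7), the random leaf is visited with probability at most $1/4$. An unvisited leaf therefore exists in some realization. The theorem is proved.

**Corollary.** Fix the first trial and the parameters $r_\nu^{glob}\ge r_\nu^{loc}>1$ of IA-DL, with its adaptive values $\mu_\nu$. There are $A$ and $c>0$ such that, for all small $\varepsilon$, it needs at least $c\varepsilon^{-e_1}$ trials on some problem in $\mathcal P(p,d,A)$.

**Proof.** Repeat the preceding proof with $k=1$. The number of estimates was needed only for (8), which now reads $l\ge c$.

The first trial in $P_1$ falls in a pit of level $2$ with probability at most $2M^d/S\le1/4$. If it does not, its value exceeds $F(y^1)$ by at least $h_2^p/2$. From then on $\mu_{m+1}\ge h_2^p/2$, and this covers all witnesses at levels $i\ge2$. The Statement of Section 2 gives $l\ge c$ for these witnesses. The random leaf is thus visited with probability at most $1/4+1/4<1$. The corollary is proved.

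**Note 3.** Theorems 1 and 2 also hold for the first feasible trial with $\varphi-\varphi^*\le\varepsilon^p$. In the proof of Theorem 1, $\Delta(I)\le a\varepsilon$ implies $z(I)-\varphi^*\le\varepsilon^p$. In the proof of Theorem 2, $\varphi_P>\varepsilon^p$ outside $P$.

## 5 Individual Problems and Active Constraints

In this section $N\ge2$, and every trial is made at the midpoint of the selected interval. We call such a run *bisecting*.

The curve is of Hilbert type. In addition to (2), this means that for each $i\ge0$ the dyadic intervals of length $2^{-Ni}$ are mapped onto the distinct dyadic cubes of side $2^{-i}$. The ends of each interval are mapped to two vertices of its cube joined by an edge. The classical Hilbert curve and its extension by Butz [4] have these properties.

We write $J_Q$ for the interval of a cube $Q$, so that $\Delta(J_Q)$ is the side of $Q$. A bisecting run cannot make a trial in the interior of $Q$ without selecting $J_Q$ and all dyadic intervals containing it.

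We first show that no specially constructed objective is needed when the solution is nondegenerate: the curve itself creates the obstacles.

**Theorem 3.** Fix $p,A,k,\kappa$ and $\eta\in(0,1)$. For all small $\varepsilon$ there is a set $G_\varepsilon\subset D$ of volume at least $1-\eta$ with the following property. Let a problem in $\mathcal P(p,0,A)$ have $y^*\in G_\varepsilon$ and satisfy $\varphi(y)-\varphi^*\ge\|y-y^*\|^p/A$ at all feasible points. Then every bisecting run with $k$ estimates on this problem has

$$T(\varepsilon)\ge c\,\varepsilon^{-N(1-1/p)/k}.$$

**Proof.** Let $Q$ be a dyadic cube of side $2h$, and let $Q_1,Q_2$ be its first two subcubes along the curve. Denote the entry and exit vertices of $Q_1$ by $v_0,v_1$, and the exit vertex of $Q_2$ by $v_2$. Choose coordinates in which $Q=[0,2h]^N$, $v_0=0$ and $v_1=(h,0,\dots,0)$.

The vertex $v_2$ of $Q_2$ is adjacent to $v_1$. It also belongs to the third subcube, so it is not $(2h,0,\dots,0)$. After renumbering the coordinates, $v_2=(h,h,0,\dots,0)$. This is a vertex of $Q_1$ as well.

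Fix an integer $n\ge1$ with $A(\sqrt N\,2^{-n})^p\le2^{-p-1}/A$. Call the subcube of $Q_1$ with side $2^{-n}h$ and vertex $v_2$ a *trap of scale $h$*.

Suppose that $y^*$ lies in this trap and $h\le1/(A^2\sqrt N)$. Then $Q_1$ is feasible, and $v_0,v_1$ are at distance at least $h/2$ from $y^*$. The interval $J_{Q_1}$ arises by bisecting $J_{Q_1}\cup J_{Q_2}$, so the trial at $v_2$ has already been made. Therefore

$$w(J_{Q_1})\ge\min\{\varphi(v_0),\varphi(v_1)\}-\varphi(v_2)\ge2^{-p-1}h^p/A.$$

By (E1), selecting $J_{Q_1}$ requires an estimate $l\ge ch^{p-1}$.

For a uniformly distributed point of $D$, the probability of lying in a trap of scale $h$, given its dyadic cube of side $2h$, is $2^{-N(n+1)}$. The event is determined by its dyadic cube of side $2^{-n}h$. These events are therefore independent when $h$ ranges over the positive powers of $2^{-(n+1)}$.

Choose a power of two $h_*\in[4N\varepsilon/\eta,\,8N\varepsilon/\eta)$. The points within $\varepsilon$ of the boundary of their dyadic cube of side $h_*$ have volume at most $\eta/2$.

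For each $j=0,\dots,k$, choose a fixed number of the above scales with $h\asymp\delta_j$ and $h_*\le h\le1/(A^2\sqrt N)$. Take enough of them that the points missing all their traps have volume at most $\eta/(2k+2)$. This is possible for small $\varepsilon$. Let $G_\varepsilon$ be the complement of these $k+2$ exceptional sets.

If $y^*\in G_\varepsilon$, a trial within $\varepsilon$ of $y^*$ lies in the interior of its cube of side $h_*$. By then, for each $j$, the run has selected an interval of size $\asymp\delta_j$ whose image contains $y^*$, using an estimate at least $c\delta_j^{p-1}$. Two of these $k+1$ estimates coincide, so (8) holds for some $j\ge1$.

Apply Lemma 2 with $v=y^*$ and $d=0$. Its ball is feasible for small $\varepsilon$, because $\tau_j\le\delta_1^{1/p}\to0$, and its growth hypothesis follows from condition 3. The theorem is proved.

The acceleration in Theorem 1 relies on strict feasibility of the solution. To show that this restriction cannot be dropped, consider problems with one constraint of the form

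$$\varphi(y)=\|y-v'\|^2,\qquad g_1(y)=\max\{a^2-\|y-v\|^2,\ \theta(y_1-\tfrac12+h)\}, \tag{9}$$

where $a=1/32$, $\|v-v'\|=a/2$ and $\theta=a/(4\kappa(H+1))$. The feasible set is a box with a spherical hole, and the solution lies on the sphere. It is nondegenerate: the constraint gradient is nonzero, the Lagrange multiplier is $1/2$, and the Hessian of the Lagrangian is the identity.

**Theorem 4.** For all small $\varepsilon$ there is a problem of the form (9), up to a symmetry of $D$, with the following properties.

1. Consider any bisecting run in which each iteration selecting an interval with a positive gap uses some estimate. Whatever the number of estimates and the reserve, $T(\varepsilon)\ge c\varepsilon^{-(N-1)}$.
2. IA-1L with zero reserve and a fixed $\Lambda\ge4H\sqrt N$ has $T(\varepsilon)\le C\varepsilon^{-(N-1)}$.

**Proof.** By symmetry, assume that $y(0)=0$ and that the second subcube of $D$ is $D_2=[1/2,1]\times[0,1/2]^{N-1}$. Take a power of two $h\in(2\varepsilon,4\varepsilon]$. Let $Q=[1/8,1/8+h]^N$, and let $y^*$ be its center.

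The images of the ends of $J_Q$ lie on a common facet of $Q$. Let $\omega$ be its inward unit normal, and put $v=y^*-a\omega$, $v'=y^*-a\omega/2$. The hole lies in $(0,1/4)^N$, and $y^*$ is the solution of (9).

*Lower bound.* A trial within $\varepsilon$ of $y^*$ requires selecting $J_Q$. Consider that iteration. Both ends of $J_Q$ have $g_1\ge ah-Nh^2/4\ge ah/2$. The exit vertex of $[0,1/4]^N$ is feasible and has already been tried, so $z_1^*=-\sigma_1$. By (E1), the estimate $l$ used at this iteration satisfies

$$l\ge a/(2\kappa),\qquad\sigma_1\le\kappa lh.$$

The parent of $J_{D_2}$ contains $J_Q$ and has been bisected. Thus $J_{D_2}$ is a union of current intervals, all of index $1$. Let $J'$ be one whose image meets the facet $y_1=1/2$ of $D_2$. If $\Delta(J')>2\kappa h$, then

$$w(J')\le\theta\big(H\Delta(J')+h\big)+\kappa lh\le l\Delta(J'),$$

which contradicts (E2). The facet is therefore covered by images of diameter at most $2\kappa Hh$. This requires at least $ch^{-(N-1)}$ intervals.

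*Upper bound.* Both functions in (9) are $2\sqrt N$-Lipschitz. Let $\bar y$ be feasible, and let $I$ be a current interval with $\bar y\in y(I)$. Since $z_1^*\ge0$,

$$R_1(I)\ge\frac{\Delta(I)}2\ \text{ if }\nu(I)=1,\qquad R_1(I)\ge\frac{\Delta(I)}2-\frac{\varphi(\bar y)-z_2^*}{\Lambda}\ \text{ if }\nu(I)=2. \tag{10}$$

Taking $\bar y=y^*$ shows that, until the accuracy $\varepsilon$ is reached, the selected interval $J$ has size $\Delta>\varepsilon/(2H)$.

Apart from a bounded number of iterations, $\Delta$ is so small that the ball of radius $2H\Delta$ about $\bar y=y^*+2H\Delta\omega$ is feasible. Apply (10) to this point, noting that $R_1(I)\le\Delta$. Index $1$ would give $\Delta(I)\le2\Delta$ and put $y(I)$ inside the feasible ball, which is impossible. Hence $\nu(I)=2$, and

$$z_2^*\le\varphi(\bar y)+\Lambda\Delta\le\varphi^*+C\Delta.$$

Since $w(J)\le\Lambda\Delta$, an end of $J$ either has $0<g_1\le\Lambda\Delta$ or is feasible with $\varphi\le\varphi^*+C\Delta$. In both cases its image is within $C\Delta$ of the sphere or of the hyperplane $y_1=1/2-h$. By Lemma 1, there are at most $C\Delta^{-(N-1)}$ such intervals of each size. Summing over the dyadic sizes $\Delta>\varepsilon/(2H)$ gives the bound. The theorem is proved.

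## 6 Conclusion

For the classes $\mathcal P(p,d,A)$ with $A$ large enough, Theorems 1 and 2 determine the optimal worst-case order for every fixed number of estimates. At a nondegenerate, strictly feasible minimum, one, two and three estimates give the orders $\varepsilon^{-N/2}$, $\varepsilon^{-N/4}$ and $\varepsilon^{-N/6}$. IA-DL with fixed parameters keeps its two estimates in a fixed ratio and does not improve on the first order. Alternating two estimates in the ratio $\sqrt\varepsilon$ attains the second and preserves global convergence.

For bisection along a Hilbert curve, the same lower bounds hold for individual nondegenerate problems at most positions of the solution. With an active constraint, additional estimates may give no gain in order at all. Theorem 4 shows this by a worst-case example, in which the cost arises on a part of the boundary away from the solution. The exact order for a typical problem with active constraints is not determined here.
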